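# A Doubly Logarithmic Capacity Factor Is Necessary and Sufficient for Online Scheduling of Stationary, Uniform-Rate Flows in Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deferring flows until their deadlines lowers the capacity a cellular network needs, but the optimal schedule depends on future traffic. Azimi et al. showed that no online algorithm can match this schedule, and gave a semi-online algorithm whose guarantee covers the instances in its historical data. We determine how much capacity is needed with no history at all. Consider $J$ base stations with arbitrary coverage regions and capacities, slotted arrivals and deadlines, and stationary flows whose bit-rates depend on neither time nor the serving station. We give a deterministic online algorithm that meets every deadline of every feasible instance when each capacity is multiplied by $O(\log\log J)$, and we prove a matching lower bound. The factor is independent of the capacities and of the number, sizes and deadlines of the flows. For time-invariant rates that do depend on the station, a factor $O(\log\log J+\log(1/\varepsilon))$ delivers a $1-\varepsilon$ fraction of every flow on time. For mobile users, no constant factor meets all deadlines, even with one station.

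## I. Introduction

A cellular network is provisioned for its peak load, yet much of its traffic can wait. Azimi, Gupta, Paul, Buddhikot and Das [1] proposed giving each flow a deadline, and moving flows in time and among base stations (BSes) with overlapping coverage. When all flows are known in advance, a linear program decides whether given capacities suffice.

**Online Scheduling.** A deployed scheduler learns of a flow only when it arrives, and so cannot serve every feasible instance with the offline capacities [1, Theorem 5]. The remedy in [1] is to reserve, for each subregion and time, the largest demand found in historical schedules. The resulting *g-capacities* serve every instance in the history [1, Theorem 6].

This guarantee does not cover unseen traffic, and a varied history makes it expensive. Suppose the history has one instance per subregion, consisting of a single non-deferrable flow there at time zero. Unit capacities serve each instance. The g-capacities, however, add up to at least the number of subregions, which can be $2^J-1$ for $J$ BSes.

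**Problem Addressed.** We ask by what factor the capacities must grow for a purely online algorithm to serve *every* feasible instance. Extra capacity means extra channels, so no flow is transmitted any faster. For stationary flows with uniform rates, we show that the answer is $\Theta(\log\log J)$. Our concern is capacity: we do not optimize constants or claim polynomial running time.

## II. Model, Problem Formulation, and Related Work

In this section, we fix the model, state our results, and compare them with earlier work. Logarithms are binary unless a base is shown, and $x^+=\max(x,0)$.

### A. Model

**Network and Flows.** BS $j\in\{1,\dots,J\}$ has an integer capacity $k_j\ge1$, the number of flows it can serve at once. Put $N=\max(J,2^{10})$.

An instance is a finite set of flows. Flow $i$ has a window $I_i=[a_i,d_i)$, a size $s_i>0$, a nonempty set $E_i$ of covering BSes, and a bit-rate $\alpha_{ij}>0$ for each $j\in E_i$. These are revealed at time $a_i$. Arrival times and deadlines are nonnegative integers, and $[t,t+1)$ is *slot* $t$. A flow may be preempted or moved at any real time, but uses at most one channel at a time.

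Except in Proposition 1, flows are *stationary*: $E_i$ and $\alpha_{ij}$ do not change over time. Rates are *uniform* if $\alpha_{ij}=\alpha_i$ for all $j\in E_i$. Different flows may still have different rates.

**Completely-Servable Instances.** An instance is *completely-servable* if some offline schedule with capacities $k_j$ finishes every flow within its window. An online algorithm has *capacity factor* $c$ if it uses at most $ck_j$ channels at each BS $j$.

**Fractional Schedules.** A fractional schedule with integer capacities $\kappa_j$ consists of piecewise constant functions $y_{ij}(t)\ge0$, for $j\in E_i$ and $t\in I_i$, with
$$\sum_j y_{ij}(t)\le1,\qquad \sum_i y_{ij}(t)\le\kappa_j .$$
We use the following known fact ([1, Lemma 2]; see also [2]). Service times $Y_{ij}\ge0$ with $\sum_jY_{ij}\le1$ and $\sum_iY_{ij}\le\kappa_j$ can be realized by a valid schedule within one slot.

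No flow arrives inside a slot. An online algorithm can therefore simulate a fractional rule one slot ahead and then realize its totals, so it suffices to design fractional schedules. A flow that finishes early is padded with dummy data.

**Shortfall.** We will give each flow a *target rate* $v_i>0$. Its *service level* at time $t$ is
$$x_i(t)=\min\Big\{1,\ \sum_j\alpha_{ij}y_{ij}(t)/v_i\Big\},$$
and its *shortfall* is $\int_{I_i}(1-x_i(t))\,dt$. A flow with shortfall at most $\ell$ receives at least $v_i(|I_i|-\ell)$ bits.

### B. Problem Formulation and Contributions

The problem of Online Scheduling of Completely-Servable Flows (OSCF) [1] is to finish, online, all flows of a completely-servable instance. We obtain the following.

1. **Upper Bound.** For stationary flows with uniform rates, capacity factor $16\log\log N+300$ solves OSCF (Theorem 1). This is our main result.
2. **BS-Dependent Rates.** For stationary flows with arbitrary rates, factor $O(\log\log N+\log(1/\varepsilon))$ delivers a $1-\varepsilon$ fraction of each flow (Theorem 2).
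3. **Lower Bounds.** Factor $\Omega(\log\log J)$ is necessary, even with unit rates and capacities (Theorem 3). With mobility, no factor depending only on $J$ solves OSCF (Proposition 1).

### C. Related Work

**Machine Minimization.** With one BS of capacity $m$, OSCF is the online machine minimization problem of Phillips et al. [3]. Chen, Megow and Schewior [4] obtained factor $O(\log m)$, Azar and Cohen [5] obtained $O(\log m/\log\log m)$, and Im, Moseley, Pruhs and Stein [6] obtained $O(\log\log m)$. The last is the best published bound we know of, and is the one used in recent work [7].

These algorithms need every job to be able to run on every machine. Theorem 1 allows arbitrary covering sets, and its factor depends only on the number of BSes, which is at most the number of channels. It thus extends the bound of [6] to restricted assignment, where it is tight. It also gives a constant factor for any fixed number of BSes.

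**Covering Constraints.** When jobs are assigned irrevocably, online load balancing under restricted assignment has ratio $\Theta(\log J)$ [8]. Deng and Hou [9] study extra capacity for mobile offloading, with guarantees on the total data delivered. We know of no earlier bound depending only on $J$ for meeting all deadlines under covering constraints.

**Techniques We Build On.** Grouping jobs by relative laxity, and getting stronger bounds for tighter jobs, follows [5], [6]. Laxity reduction on identical machines appears in [10]. Our Lemma 1 enlarges a set by its dense intervals, a Hardy–Littlewood covering argument also used in [7, Lemma 7], and then applies a version of Horn's network [11].

Exponential weights are standard in online routing [12]. The new element in Section IV is the rule by which weights are inherited. Section V uses the latest-arrival-first scan of [4] and a lattice argument in the style of Topkis [13]. Our lower bound adapts the halving adversary of [8].

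## III. Reducing the Allowable Delays

In this section, we show that a little extra capacity lets an *offline* schedule use much less delay. The online algorithms will spend the delay so saved. Rates are uniform throughout the section.

**Allowable Delay.** Let $p_i=s_i/\alpha_i$, and define
$$w_i=\min\{1,\,2p_i/|I_i|\},\qquad v_i=\alpha_iw_i,\qquad \ell_i=|I_i|-p_i/w_i. \tag{1}$$
Thus $\ell_i=\min\{|I_i|-p_i,\ |I_i|/2\}$, and a flow with shortfall at most $\ell_i$ is finished on time. We call $\ell_i$ its *allowable delay*. For $q\ge2$ and $K\ge1$, put
$$c(q,K)=8\big(1+\lceil\log_q 2K\rceil\big).$$

**Lemma 1:** *Consider a completely-servable instance with uniform rates in which $\ell_i\le|I_i|/q$ for all $i$. Let $c=c(q,K)$.*

*(a) For finite unions of slots $T_1,\dots,T_J$, put $\tau_i=|I_i\cap\bigcap_{j\in E_i}T_j|$. Then*
$$\sum_{i:\ \tau_i>\ell_i/K}w_i\tau_i\le c\sum_jk_j|T_j|.$$

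*(b) Some fractional schedule with capacities $ck_j$ gives every flow shortfall at most $\ell_i/K$.*

PROOF: (a) Let $B=\sum_jk_j|T_j|$. A feasible schedule serves flow $i$ for at least $(\tau_i-|I_i|+p_i)^+$ time within $\bigcap_{j\in E_i}T_j$. Hence
$$\sum_i(\tau_i-|I_i|+p_i)^+\le B. \tag{2}$$
This holds for arbitrary measurable sets $T_j$.

Fix $R\ge1$. Call an open interval $Q$ *dense* for a set $T$ if $|T\cap Q|\ge|Q|/R$, and let $T^R$ be the union of these intervals. Every compact subset of $T^R$ has a finite cover by dense intervals in which no point is covered more than twice. So $|T^R|\le2R|T|$.

Let $X=I_i\cap\bigcap_{j\in E_i}T_j$. We claim that $|X^R\cap I_i|\ge\min(|I_i|,R\tau_i)$. This is clear if the interior of $I_i$ is dense for $X$. Otherwise, let $U$ be the union of the intervals inside $I_i$ that are dense for $X$. It contains all but finitely many points of $X$. Each component $C$ of $U$ has $|X\cap C|\le|C|/R$, since otherwise $C$ could be extended within $I_i$ and remain dense. Thus $|U|\ge R\tau_i$, proving the claim.

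Since $X^R\subseteq\bigcap_{j\in E_i}T_j^R$, applying (2) to the sets $T_j^R$ gives
$$\sum_i\big(\min(|I_i|,R\tau_i)-|I_i|+p_i\big)^+\le2RB. \tag{3}$$

Take a flow with $\tau_i>\ell_i/K$. Let $r\ge0$ be the least integer with $q^r\tau_i\ge2\ell_i$, and set $R=q^r$. Then $r\le\lceil\log_q2K\rceil$. Also $R\tau_i\le2|I_i|$: this is trivial for $r=0$, and otherwise $R\tau_i<2q\ell_i\le2|I_i|$. So $M=\min(|I_i|,R\tau_i)$ satisfies both $M\ge R\tau_i/2$ and $M\ge2\ell_i$.

If $w_i=1$, the flow's term in (3) is $M-\ell_i\ge M/2$. If $w_i<1$, then $M=|I_i|$ and the term is $p_i=w_iM/2$. In both cases it is at least $Rw_i\tau_i/4$. The flows sharing a value of $r$ therefore have $\sum w_i\tau_i\le8B$. Summing over $r$ proves (a).

(b) Build a network with the following arcs:

- source to $i$, of capacity $w_i(|I_i|-\ell_i/K)$;
- $i$ to $(i,t)$, of capacity $w_i$, for each slot $t$ of $I_i$;
- $(i,t)$ to the BS node $[j,t]$, of infinite capacity, for $j\in E_i$;
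- $[j,t]$ to the sink, of capacity $ck_j$.

Given a finite cut, let $T_j$ consist of the slots $t$ with $[j,t]$ on the source side. The sink arcs contribute $cB$. For each $i$, the cut contains either its source arc or at least $|I_i|-\tau_i$ of its outgoing arcs. Flow $i$ thus contributes at least its source capacity minus $w_i(\tau_i-\ell_i/K)^+$.

By (a), every cut is at least the total source capacity, so a maximum flow saturates all source arcs. Its values on the infinite arcs are the required $y_{ij}(t)$. ∎

## IV. Scheduling Flows with Moderate Allowable Delay

In this section, we give an online algorithm for flows whose allowable delay is at least a $2^{-L}$ fraction of their window. Rates need not be uniform here. The targets $v_i$ and delays $\ell_i$ may be any numbers that are known on arrival and satisfy the conditions below.

**Costs and Conditions.** The *cost* $z_i$ of a flow is the minimum of $\sum_{j\in E_i}y_j/k_j$ over vectors $y\ge0$ with $\sum_jy_j\le1$ and $\sum_j\alpha_{ij}y_j\ge v_i$. We call a minimizer its *cheapest allocation*. Fix integers $L\ge10$ and $c\ge1$, let $K_L=2^{10}L^2$, and assume:

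- **(C1)** $2^{-L}|I_i|\le\ell_i\le|I_i|$ for all $i$.
- **(C2)** All costs are finite, and $\sum_{i:I_i\subseteq Q}z_i|I_i|\le2^{L+1}|Q|$ for every interval $Q$.
- **(C3)** Some fractional schedule with capacities $ck_j$ gives every flow shortfall at most $\ell_i/K_L$.

We use the parameters
$$\eta=2^{-L}/K_L,\qquad V=2^{2L+6},\qquad\gamma=\eta/(4V),\qquad H=11L.$$
Since $L\ge10$,
$$2^H\ge2^{5L+40}L^6=16V/\eta^3. \tag{4}$$

**Pieces.** A *dyadic* interval has the form $[r2^s,(r+1)2^s)$ for integers $r,s$. Any two are nested or disjoint.

When flow $i$ arrives, take the power of two $h\in(\ell_i/8,\ell_i/4]$. Trim both ends of $I_i$ to multiples of $h$, discarding at most $\ell_i/2$ time. Split the rest into maximal dyadic intervals, called *pieces*. There are at most two of each length, and $|I_i|<2^{L+3}h$. So the flow has at most $2(L+3)\le4L$ pieces.

A piece $e$ of flow $i$ has its interval $I_e$, cost $z_e=z_i$, service level $x_e=x_i$, and *budget* $\beta_e=\ell_i/K_L$. For every piece $e$ and interval $Q$,
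$$\eta|I_e|\le\beta_e\le|I_e|,\qquad\sum_{f:\,I_f\subseteq Q}z_f|I_f|\le V|Q|, \tag{5}$$
where $f$ ranges over pieces. To see the last bound, note that a flow with a piece in $Q$ has $|I_i|<2^{L+3}|Q|$. Its window lies in the interval of length $2^{L+5}|Q|$ concentric with $Q$, to which we apply (C2).

**Inherited-Weight (IW) Algorithm.** Each piece carries a nondecreasing weight $\lambda_e(t)$.

1. *Inheritance.* At the left endpoint $t$ of $I_e$, piece $e$ becomes *active* with weight
$$b_e=1+\gamma\sum_{f:\ I_f\supsetneq I_e}z_f\lambda_f(t).$$
Pieces that start together are initialized longest first, after any doublings at that instant.
2. *Main pool.* Capacities $ck_j$ are allocated to the active pieces so as to minimize $\sum_ez_e\lambda_e(t)(1-x_e(t))$. This is a linear program.
3. *Doubling.* Whenever an active piece accumulates another $4\beta_e$ of shortfall, its weight doubles. At its $H$-th doubling it stops being active and is *retired*. Its weight is then frozen, but still counts in Step 1.
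4. *Reserve pool.* A retired piece $e$ receives its cheapest allocation at time $t\in I_e$ if the currently retired pieces $f$ with $t\in I_f\subseteq I_e$ have total cost at most 1. Otherwise it receives nothing.

A piece leaves the system when its interval ends. Allocations change only at the finitely many starts, ends and doublings.

**Proof of Correctness.** The key point is that retirement is rare in every dyadic interval, however large the weights are when that interval begins.

**Lemma 2:** *Under (C1)–(C3), for every dyadic interval $Q$, the pieces inside $Q$ that ever retire satisfy $\sum z_e|I_e|\le\eta|Q|$.*

PROOF: Call a piece *inner* if $I_e\subseteq Q$ and *outer* if $I_e\supsetneq Q$. No other piece meets $Q$. For these pieces, let $\bar\lambda_e$ be the weight at the end of $I_e\cap Q$, and let $\bar\beta_e=\min(\beta_e,|Q|)$. Inner pieces have $\bar\beta_e=\beta_e$. With $t_0$ the left endpoint of $Q$, put
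$$\Phi=\sum_{e\text{ inner or outer}}z_e\bar\beta_e\bar\lambda_e,\qquad\Lambda=\sum_{e\text{ outer}}z_e\lambda_e(t_0).$$

Let $W_e$ be the integral of $z_e\lambda_e(t)(1-x_e(t))$ over the times in $Q$ at which $e$ is active. The schedule in (C3), restricted to active pieces, is a candidate in Step 2 at every time. Its shortfall on $I_e\cap Q$ is at most $\bar\beta_e$. Therefore
$$\sum_eW_e\le\Phi. \tag{6}$$

Between initialization or one doubling and the next doubling, a piece accumulates shortfall $4\beta_e$ at a fixed weight. For an inner piece, all these periods lie in $Q$, so
$$W_e\ge4z_e\beta_e(\bar\lambda_e-b_e).$$
For an outer piece, only the period in progress at $t_0$ can have begun earlier, so
$$W_e\ge4z_e\bar\beta_e(\bar\lambda_e-2\lambda_e(t_0)).$$
Adding these inequalities and using (6), we get
$$\Phi\le\Phi/4+2\Lambda|Q|+\sum_{e\text{ inner}}z_e\beta_eb_e. \tag{7}$$

Every piece $f$ contributing to the initial weight of an inner piece is inner or outer. Substitute the definition of $b_e$ and exchange the sums. By (5), and since $|I_f\cap Q|\le\bar\beta_f/\eta$,
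$$\sum_{e\text{ inner}}z_e\beta_eb_e\le V|Q|+\gamma\sum_fz_f\bar\lambda_f\,V|I_f\cap Q|\le V|Q|+\Phi/4.$$
Together with (7), this gives
$$\Phi\le(2V+4\Lambda)|Q|\le(4/\gamma)(1+\gamma\Lambda)|Q|.$$

On the other hand, every inner piece has $b_e\ge1+\gamma\Lambda$. If it retires, it contributes at least $\eta z_e|I_e|\,2^H(1+\gamma\Lambda)$ to $\Phi$. The factor $1+\gamma\Lambda$ cancels, and the retired inner pieces satisfy
$$\sum z_e|I_e|\le\frac{16V|Q|}{\eta^22^H}\le\eta|Q|$$
by (4). ∎

**Lemma 3:** *Under (C1)–(C3), the IW algorithm has capacity factor $c+1$ and gives every flow shortfall at most $\ell_i$.*

PROOF: At any time, consider a longest piece served by the reserve pool. Its test in Step 4 counts all pieces served there, so their total cost is at most 1. A cheapest allocation uses at most $z_ek_j$ at BS $j$. The reserve pool thus needs only the capacities $k_j$.

A piece $e$ has shortfall at most $4H\beta_e$ while active. Once retired, it is unserved only when retired pieces inside $I_e$ of total cost above 1 contain the current time. By Lemma 2 with $Q=I_e$ and Markov's inequality, these times have measure at most $\eta|I_e|\le\beta_e$. Including the trimmed ends, flow $i$ has shortfall at most
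$$\frac{\ell_i}{2}+4L(44L+1)\frac{\ell_i}{2^{10}L^2}\le\ell_i.\qquad∎$$

## V. Scheduling Flows with Very Small Allowable Delay

In this section, we remove the lower bound on the allowable delay. We first handle a single capacity constraint. Section VI imposes one such constraint for each set of BSes.

**Setting.** Flows are numbered in order of arrival, with ties broken arbitrarily. Each has an integer budget $0\le\beta_i\le|I_i|$. We identify a union of slots with its set of slots. For a known integer $m\ge1$, every finite set $T$ of slots is assumed to satisfy
$$\sum_i(|T\cap I_i|-\beta_i)^+\le m|T|. \tag{8}$$

**Selection Algorithm.** The algorithm builds a set $P_i\subseteq I_i$ of marked slots for each flow. The first $\beta_i$ slots of $I_i$ are marked, although the flow is not selected in them. A later slot is marked exactly when the flow is selected in it. For $\mu=0,\dots,m$, define
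$$F_{i,\mu}(T)=\sum_{g\ge i}(|T\cap P_g|-\beta_g)^+-\mu|T|,\qquad G_{i,\mu}(t)=\max_{T\subseteq\{0,\dots,t-1\}}F_{i,\mu}(T),$$
$$\Psi_i(t)=\sum_{\mu=1}^m\big(G_{i+1,\mu-1}(t)-G_{i,\mu}(t)\big).$$

In slot $t$, scan the flows with $a_i+\beta_i\le t<d_i$ in decreasing order of index. For flow $i$, evaluate $\Psi_i(t+1)-\Psi_i(t)$ supposing that $t\notin P_i$. If the value is at least $2m$, *skip* the flow. Otherwise *select* it.

The test depends only on marks already decided, and flows that have not arrived contribute nothing. So the algorithm is online.

**Lemma 4:** *Under (8), the algorithm selects at most $6m$ flows in each slot. Each flow $i$ is unselected in at most $2\beta_i$ slots of its window.*

PROOF: Fix a slot $t$ and write $\Delta_{i,\mu}=G_{i,\mu}(t+1)-G_{i,\mu}(t)$. We first show that
$$\Delta_{i+1,\mu}\le\Delta_{i,\mu}\quad(\mu\ge0),\qquad\Delta_{i,\mu}\le\Delta_{i+1,\mu-1}\quad(\mu\ge1). \tag{9}$$

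Suppose $F$ is a supermodular set function and $F'-F$ is nondecreasing under inclusion. Let $X$ maximize $F$ over subsets of $\{0,\dots,t\}$, and let $Y$ maximize $F'$ over subsets of $\{0,\dots,t-1\}$. The two assumptions give
$$F'(X\cup Y)+F(X\cap Y)\ge F(X)+F'(Y).$$
Hence allowing slot $t$ raises the maximum of $F'$ at least as much as that of $F$.

Each $F_{i,\mu}$ is supermodular, being a sum of convex functions of the quantities $|T\cap P_g|$ and a modular term. The differences
$$F_{i,\mu}-F_{i+1,\mu}=(|T\cap P_i|-\beta_i)^+,\qquad F_{i+1,\mu-1}-F_{i,\mu}=|T|-(|T\cap P_i|-\beta_i)^+$$
are both nondecreasing. This proves (9).

*Delay.* Suppose flow $i$ is skipped $u$ times. No flow $g\ge i$ has a mark before $a_i$, so $\Psi_i(a_i)=0$. By (9), $\Psi_i$ never decreases, and each skip raises it by at least $2m$. Thus $\Psi_i(d_i)\ge2mu$.

For $\mu\ge1$, the maximum $G_{i+1,\mu-1}(d_i)$ is attained by some $T\subseteq I_i$, since slots before $a_i$ cannot help. At most $u$ slots of $T$ lie outside $P_i$, so
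$$G_{i,\mu}(d_i)\ge F_{i,\mu}(T)\ge G_{i+1,\mu-1}(d_i)-u-\beta_i.$$
Summing over $\mu$ gives $\Psi_i(d_i)\le m(u+\beta_i)$. Hence $u\le\beta_i$. Counting its first $\beta_i$ slots, the flow is unselected at most $2\beta_i$ times.

*Capacity.* Let $n_i$ be the number of flows $g\ge i$ selected in slot $t$, and let $n=n_1$. For $\mu=0$, the maximum is attained by taking all available slots, so $\Delta_{i,0}=n_i$. By (8), $G_{i,m}$ is identically zero. With $D_i=\sum_{\mu=1}^m\Delta_{i,\mu}$, we obtain
$$\Psi_i(t+1)-\Psi_i(t)=n_{i+1}+D_{i+1}-D_i.$$

If $i$ is selected, the tested value was below $2m$. Marking $t$ can only raise $G_{i,\mu}(t+1)$, and it leaves $G_{i+1,\mu-1}$ unchanged. The actual increment is therefore an integer below $2m$, and
$$D_i-D_{i+1}\ge n_{i+1}-2m+1.$$
For all other flows, $D_i\ge D_{i+1}$ by (9). Beyond the last flow, $D_i=0$. Over the selected flows, $n_{i+1}$ takes the values $0,\dots,n-1$. Summing gives
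$$D_1\ge n(n+1)/2-2mn.$$
Finally, (9) implies $\Delta_{1,\mu}\le\Delta_{1,\mu-1}$, so $D_1\le m\Delta_{1,0}=mn$. The two bounds give $n\le6m$. ∎

## VI. Online Scheduling of Completely-Servable Flows

In this section, we combine the two algorithms and prove that the resulting factor is optimal up to a constant.

### A. The Online Algorithm

**Algorithm Description.** When a uniform-rate flow arrives, compute $v_i$ and $\ell_i$ from (1), and let $\rho_i=\ell_i/|I_i|\le1/2$. The flow joins one of three classes, each with its own channels.

- *Class 1: $\rho_i\ge1/N$.* Run IW with $L=\lceil\log N\rceil$ and $c=c(2,K_L)$.
- *Class 2: $2^{-N}\le\rho_i<1/N$.* Run IW with $L=N$ and $c=40$.
- *Class 3: $\rho_i<2^{-N}$.* Set $\beta_i=\lfloor\ell_i/2^{N+1}\rfloor$. For each nonempty set $S$ of BSes, simulate the selection algorithm on the class-3 flows with $E_i\subseteq S$, using $m=24\sum_{j\in S}k_j$. In each slot, serve the flows selected by *every* simulation they belong to.

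**Theorem 1:** *For stationary flows with uniform rates, the above deterministic online algorithm finishes every flow of every completely-servable instance by its deadline. Its capacity factor is at most $16\log\log N+300$, where $N=\max(J,2^{10})$.*

PROOF: Each class is itself completely-servable. Fix a feasible offline schedule in which BS $j$ serves flow $i$ for time $p_{ij}$. For every interval $Q$,
$$\sum_{i:\,I_i\subseteq Q}\ \sum_jp_{ij}/k_j\le J|Q|. \tag{10}$$

*Classes 1 and 2.* Condition (C1) holds by definition. We have $z_i=w_i/\max_{j\in E_i}k_j$ and $w_i|I_i|\le2p_i$, so $z_i|I_i|\le2\sum_jp_{ij}/k_j$. Since $J\le2^L$, (10) gives (C2).

For Class 1, (C3) is Lemma 1(b) with $q=2$ and $K=K_L$. For Class 2, take $q=N$ instead. There $2K_L=2^{11}N^2\le N^4$, so $c(N,K_L)\le40$.

By Lemma 3, all these flows finish on time. Class 2 uses factor 41. Since $\lceil\log N\rceil\le1.1\log N$, Class 1 uses factor at most
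$$8\big(13+2\log\lceil\log N\rceil\big)+1\le16\log\log N+108.$$

*Class 3.* Here $w_i=1$. Apply Lemma 1(a) with $q=2^N$ and $K=2^{N+1}$, so that $c(q,K)=24$. Given $S$ and a set $T$ of slots, take $T_j=T$ for $j\in S$ and $T_j=\emptyset$ otherwise. Then $\tau_i=|T\cap I_i|$ whenever $E_i\subseteq S$. This is an integer, so $\tau_i>\beta_i$ implies $\tau_i>\ell_i/K$. Hence (8) holds in every simulation.

By Lemma 4, for every $S$, at most $144\sum_{j\in S}k_j$ of the flows to be served in a slot have $E_i\subseteq S$. By Hall's theorem, these flows can all be matched to covering BSes with capacities $144k_j$. Flow $i$ belongs to at most $2^J$ simulations, so it misses at most $2^J\cdot2\beta_i\le\ell_i$ slots and finishes on time.

The three factors sum to at most $16\log\log N+293$. ∎

**Locally Sparse Networks.** Suppose every coverage region has diameter at most 1, and every half-open square of the unit grid meets at most $J_0$ regions. Run a separate copy of the algorithm on the flows located in each square. A BS takes part in at most four copies. The factor is then $O(\log\log\max(J_0,2^{10}))$, regardless of the size of the network.

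**Handling BS-Dependent Rates.** The IW algorithm also applies to non-uniform rates, if a small part of each flow may be left undelivered.

**Theorem 2:** *Let $0<\varepsilon\le1/2$. For stationary flows with arbitrary rates $\alpha_{ij}$, there is a deterministic online algorithm with capacity factor $O(\log\log N+\log(1/\varepsilon))$ that, on every completely-servable instance, delivers at least $(1-\varepsilon)s_i$ bits of each flow $i$ by its deadline.*

PROOF: Run IW with $v_i=s_i/|I_i|$, $\ell_i=\varepsilon|I_i|$, $L=\lceil\log(N/\varepsilon)\rceil$ and $c=c(2,K_L/\varepsilon)$. This $c$ has the stated order, and (C1) holds.

Fix offline service times $p_{ij}$ with $\sum_j\alpha_{ij}p_{ij}=s_i$. The allocation $y_j=p_{ij}/|I_i|$ attains rate $v_i$. So $z_i|I_i|\le\sum_jp_{ij}/k_j$, and (10) gives (C2).

For (C3), regard each pair $(i,j)$ with $p_{ij}>0$ as a unit-rate flow of size $p_{ij}$, with window $I_i$, covered only by $j$. These pairs form a completely-servable instance. Give them targets by (1), and apply Lemma 1(b) with $q=2$ and $K=K_L/\varepsilon$. This yields service levels $x_{ij}(t)$ with shortfall at most $\varepsilon|I_i|/K_L$.

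Set $y_{ij}(t)=x_{ij}(t)p_{ij}/|I_i|$. The value $w$ of the pair is at least $p_{ij}/|I_i|$, so the capacities $ck_j$ are respected. Also $\sum_jy_{ij}(t)\le1$. The service level of flow $i$ is the convex combination $\sum_j(\alpha_{ij}p_{ij}/s_i)\,x_{ij}(t)$, so its shortfall is at most $\ell_i/K_L$. Lemma 3 now gives each flow at least $v_i(|I_i|-\ell_i)=(1-\varepsilon)s_i$ bits. ∎

### B. Lower Bounds

**Theorem 3:** *Let $J\ge4$ and $0\le\varepsilon<1$. There is a network of $J$ unit-capacity BSes with the following property. Any deterministic online algorithm that delivers a $1-\varepsilon$ fraction of each flow on time, on all completely-servable instances of stationary unit-rate flows, has capacity factor at least $\frac{1-\varepsilon}{6}\log(\log J-1)$.*

PROOF: Let $h=\lfloor\log(\log J-1)\rfloor$ and $D=2^h$. Identify $2^{D+1}\le J$ of the BSes with the leaves of a complete binary tree of depth $D+1$. Each node $v$ is a location covered by exactly the set $E(v)$ of leaves below it. To realize this, draw the tree in the plane and let each BS cover its path to the root.

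Choose a leaf $x$ uniformly at random, and let $u_t$ be its ancestor at depth $t$. Consider every dyadic interval $[a,d)\subseteq[0,D)$ of length at least 1, and every node $v$ at depth $d$ below $u_a$. For each such pair, release $|E(v)|$ flows at $v$, with window $[a,d)$ and size $(d-a)/6$.

*The instance is completely-servable.* If $v\ne u_d$, assign one of these flows to each leaf of $E(v)$. If $v=u_d$, assign two to each leaf of $E(u_d)\setminus E(u_{d+1})$.

Leaf $x$ receives nothing. Any other leaf has a deepest common ancestor $u_t$ with $x$. It receives one flow for each interval with $a\le t<d$, and two for each interval with $d=t$. That is at most three flows per window length. Its flows with windows inside an interval of length $Y$ thus have total size at most $3\cdot2Y/6=Y$. By the single-machine feasibility criterion [11], earliest-deadline-first finishes them all.

*The online load.* Fix $[a,d)$ and condition on $u_d$. This determines the input before time $d$, and hence the schedule before time $d$, while $x$ remains uniform in $E(u_d)$. The flows at $u_d$ with window $[a,d)$ must receive total service at least $(1-\varepsilon)|E(u_d)|(d-a)/6$ from these leaves. In expectation, $x$ supplies at least $(1-\varepsilon)(d-a)/6$ of it.

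The intervals of each of the $h+1$ lengths partition $[0,D)$. So the expected service by $x$ in $[0,D)$ is at least $(1-\varepsilon)(h+1)D/6$. With factor $c$, this service is at most $cD$, and the bound follows. ∎

Thus Theorem 1 is tight up to a constant factor, and so is Theorem 2 for fixed $\varepsilon$.

**Mobility.** The assumption that flows are stationary cannot be dropped from Theorem 1.

**Proposition 1:** *If flows may enter and leave coverage, no constant capacity factor lets a deterministic online algorithm solve OSCF. This holds for one unit-capacity BS and unit rates, with trajectories revealed on arrival.*

PROOF: Fix an integer factor $c\ge1$. Let $Z_0$ be a set of $(4c)^{2c+1}$ slots, later than all the rounds described next. Rounds $r=0,\dots,2c$ are consecutive, and round $r$ lasts $|Z_r|/(4c)$ slots. At its start, release one unit-size flow for each $z\in Z_r$, covered only during this round and during slot $z$.

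The algorithm delivers at most $|Z_r|/4$ in the round, so at least half of these flows receive at most $1/2$. Let $Z_{r+1}$ consist of the slots of $|Z_r|/(4c)$ such flows. In the single slot of $Z_{2c+1}$, the algorithm must deliver at least $(2c+1)/2>c$, which is impossible.

An offline schedule serves the round-$r$ flows of $Z_{r+1}$ during round $r$, and each other flow in its own slot. The sets $Z_r\setminus Z_{r+1}$ are disjoint, so one channel suffices. ∎

## VII. Conclusions

For stationary flows with uniform rates, scheduling without any knowledge of future traffic costs a capacity factor of $\Theta(\log\log J)$ in the worst case. The guarantee holds at every BS and for every completely-servable instance. Our constants are large, so historical data may still save capacity when traffic is predictable. Two questions remain open: whether the same factor can be attained in polynomial time, and whether it suffices to finish flows exactly when rates depend on the serving BS.
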